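\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\SM}{\widetilde{S}_{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Widths along the polyharmonic hierarchy\\and inscribed balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kounchev's generalization of Kolmogorov widths, the solutions of $\Delta^{M}u=0$ take the place of the polynomials of degree less than $2M$. We determine which oscillations these spaces can reproduce when $M$ is large, in an arbitrary bounded open set $\Omega\subset\R^{n}$. A wave with frequency vector $\xi$ is lost near a point $x$ when the disc with centre $x$, normal $\xi$ and radius $2M/|\xi|$ fits strictly inside some ball contained in $\Omega$. It is reproduced when the disc fits in no such ball. We deduce an asymptotic formula for the widths of the ellipsoid $\|\Delta^{p}u\|\le1$, and for the buckling eigenvalues of higher order, which is uniform in the order and in the index. In particular the sharp Jackson bound is asymptotic to $(\rho/2M)^{2p}$, where $\rho$ is the inradius of $\Omega$.
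\end{abstract}

\section{Introduction}

Kolmogorov \cite{kolmogorov} showed that the $N$-width in $L_{2}(0,1)$ of the class $\|f^{(p)}\|\le1$ behaves like $(\pi N)^{-p}$. In several variables Kounchev \cite{kounchev} studied the ellipsoid
\[
K_{p}^{\ast}:=\Big\{u\in H^{2p}(\Omega):\int_{\Omega}|\Delta^{p}u|^{2}dx\le1\Big\},
\]
whose ordinary widths are all infinite. He approximated it by the solutions of an elliptic equation, enlarged by $N$ further functions. The model spaces of his hierarchy are
\begin{equation}
\SM:=\{u\in L_{2}(\Omega):\Delta^{M}u=0\text{ in }\Omega\},\label{SM}
\end{equation}
and the corresponding widths are
\begin{equation}
d_{M,N}:=\inf_{F_{N}}\ \sup_{u\in K_{p}^{\ast}}\dist(\SM+F_{N},u),\label{width}
\end{equation}
where $F_{N}$ runs over the subspaces of $L_{2}(\Omega)$ of dimension at most $N$. The results of \cite{kounchev} concern the levels $M\le p$.

We ask what is gained by climbing this hierarchy. \emph{Which functions does $\SM$ approximate when $M$ is large? How does the level $M$ trade against the dimension $N$, and how does the shape of $\Omega$ enter?}

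All three questions are answered by one geometric function. Let $r(x,\omega)$ be the radius of the largest $(n-1)$-dimensional disc with centre $x$ and unit normal $\omega$ which is a section of a ball contained in $\Omega$. Roughly speaking, Theorem \ref{Tres} says that near $x$, in the direction $\omega$, the space $\SM$ contains the frequencies below $2M/r(x,\omega)$ and is orthogonal to those above. Counting the missing frequencies, we obtain in Theorem \ref{Twidth} that $d_{M,N}\sim\kappa^{-2p}$ as $M+N\to\infty$, where $\kappa$ is the largest root of
\[
\frac{1}{n(2\pi)^{n}}\int_{\Omega}\int_{\Sp^{n-1}}\Big(\kappa^{n}-\Big(\frac{2M}{r(x,\omega)}\Big)^{n}\Big)_{+}d\omega\,dx=N .
\]
No smoothness, convexity or connectedness of $\Omega$ is needed.

Every inscribed ball obstructs approximation, since polyharmonic functions may be restricted to it. The main point of the paper is that \emph{there is no other obstruction}. We prove this by means of an orthogonality relation attached to each pair of points outside $\Omega$.

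\section{Earlier results -- a reminder}

Throughout, $\Omega\subset\R^{n}$, $n\ge2$, is a nonempty bounded open set. Functions are complex valued, $\|\cdot\|$ is the $L_{2}$ norm, and elements of $L_{2}(\Omega)$ are extended by zero. We put $\widehat{\phi}(\xi)=\int\phi(x)e^{-ix\cdot\xi}dx$, write $b(D)$ for the Fourier multiplier with symbol $b$, and set $|\phi|_{j}:=\|\,|D|^{j}\phi\|$.

For integers $m\ge t\ge1$ the \textbf{buckling problem of order} $m$ is
\[
(-\Delta)^{m}\phi=\lambda(-\Delta)^{m-t}\phi,\qquad\phi\in H_{0}^{m}(\Omega).
\]
Its eigenvalues are
\[
\lambda_{k}^{(m,t)}=\min_{\substack{Y\subset H_{0}^{m}(\Omega)\\ \dim Y=k}}\ \max_{0\ne\phi\in Y}\frac{|\phi|_{m}^{2}}{|\phi|_{m-t}^{2}} .
\]

In this notation the results of \cite{kounchev} for the ball give $d_{M,N}=\infty$ for $M<p$, and $d_{p,N}=(\lambda_{N+1}^{(2p,2p)})^{-1/2}$. The sequel \cite{kounchev2} admits more general domains and operators, again with $M\le p$. Those papers also minimize over the elliptic operator, while we keep it equal to $\Delta^{M}$. For growing $M$, a \textbf{Jackson type} theorem in the uniform norm was proved in \cite{kounchevJ}. It gives the rate $M^{-2p}$ with an unspecified constant depending on the domain.

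The closest work is that of Buoso and Freitas \cite{BF}, Theorems A, E and 3.1.

\begin{proposition}
\label{PBF}For a bounded domain the following hold.

1. $\big(\lambda_{k}^{(1,1)}\big)^{t}\le\lambda_{k}^{(m,t)}\le\lambda_{k}^{(m+1,t)}$.

2. For fixed $k$ and $t$, the ratio $\lambda_{k}^{(m,t)}/m^{2t}$ stays between two positive constants as $m\to\infty$. For the unit ball and $k=1$ it tends to $1$.
\end{proposition}

We shall use only item 1. It follows from the logarithmic convexity of $j\mapsto|\phi|_{j}$, so it holds for every bounded open set. The idea that the inradius governs problems of high order also appears in \cite{BF}, as a conjecture about $\lambda_{1}^{(m,m)}$. That is a different regime from ours, in which $t$ is fixed.

For fixed $m$ and $k\to\infty$ one has Weyl's law, which involves only the volume of $\Omega$, cf. \cite{BF}, \cite{BLPS} and the references there. We need it only for the Laplacian, where it holds on every bounded open set \cite{rozenblum}:
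\begin{equation}
\lambda_{k}^{(1,1)}\sim(k/c_{\Omega})^{2/n},\qquad c_{\Omega}:=\frac{|\Sp^{n-1}|\,|\Omega|}{n(2\pi)^{n}}.\label{weyl}
\end{equation}

Finally, the one-dimensional model for our question is the rule of $\pi$ polynomials per wavelength \cite{GO}: polynomials of degree $m$ resolve $e^{im\xi x}$ on $[-1,1]$ when $|\xi|<1$. We know of no such rule for polyharmonic functions in a general domain, and of no earlier asymptotic formula for $\lambda_{k}^{(m,t)}$ when $m$ and $k$ grow together.

\section{Polyharmonic spaces and inscribed balls}

From now on $m=2M$ whenever $M$ occurs. The orthogonal complement of $\SM$ in $L_{2}(\Omega)$ is
\[
V_{M}:=\overline{\Delta^{M}C_{c}^{\infty}(\Omega)}=\Delta^{M}H_{0}^{m}(\Omega).
\]
Let $P_{M}$ and $Q_{M}$ be the orthogonal projections of $L_{2}(\R^{n})$ onto $V_{M}$ and $\SM$. Then $P_{M}+Q_{M}$ is multiplication by $\mathbf{1}_{\Omega}$, and $\|P_{M}f\|$ is the error of the best polyharmonic approximation to $f$ in $\Omega$.

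\begin{remark}
In \cite{kounchev} the solutions in (\ref{SM}) are taken from $H^{2M}(\Omega)$. For Lipschitz domains these are dense in $\SM$, so the widths are the same. Indeed, let $g\in L_{2}(\Omega)$ be orthogonal to them. The convolution of $g$ with the fundamental solution of $\Delta^{M}$ vanishes outside $\overline{\Omega}$ and lies in $H^{2M}(\R^{n})$. Hence it lies in $H_{0}^{2M}(\Omega)$, and $g\in V_{M}$.
\end{remark}

We need some classical facts about the unit ball $\mathbb{B}$, cf. \cite{DX}. The space $L_{2}(\mathbb{B})$ is the orthogonal sum of the spaces $Z_{j,l}$, $j,l\ge0$. Here $Z_{j,l}$ consists of the homogeneous harmonic polynomials of degree $l$, multiplied by a Jacobi polynomial of degree $j$ in $2|x|^{2}-1$. Consider the operators
\[
L:=-\operatorname{div}\big((I-xx^{T})\nabla\big),\qquad\Lambda:=-\sum_{i<i'}(x_{i}\partial_{i'}-x_{i'}\partial_{i})^{2},
\]
with principal symbols $L^{0}=|\xi|^{2}-(x\cdot\xi)^{2}$ and $\Lambda^{0}=|x|^{2}|\xi|^{2}-(x\cdot\xi)^{2}$. Then
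\begin{equation}
L=d(d+n),\qquad\Lambda=l(l+n-2)\qquad\text{on }Z_{j,l},\quad d=l+2j.\label{zernike}
\end{equation}
By the Almansi expansion \cite{aron}, the space $\SM$ of the ball is the sum of the $Z_{j,l}$ with $j<M$.

\begin{definition}
Let $E:=\R^{n}\setminus\Omega$ and $\delta(x):=\dist(E,x)$, and let $\rho:=\max\delta$ be the \textbf{inradius}. For $x\in\R^{n}$, $\omega\in\Sp^{n-1}$ and $\xi\ne0$ put
\[
r(x,\omega):=\Big(\sup_{\tau\in\R}\big(\delta(x+\tau\omega)^{2}-\tau^{2}\big)\Big)^{1/2},\qquad R(x,\xi):=|\xi|\,r\Big(x,\frac{\xi}{|\xi|}\Big).
\]
\end{definition}

This is the radius described in the Introduction. Only $|\tau|\le\rho$ matters in the supremum, so $r$ is continuous. Clearly $\delta\le r\le\rho$, and $r=0$ for $x\in E$.

We write $O(m^{-\infty})$ for a quantity which is $O(m^{-\nu})$ for every $\nu$. The following is our main result.

\begin{theorem}
\label{Tres}Let $a\in C_{c}^{\infty}(\R^{n})$, let $\Xi\subset\R^{n}\setminus\{0\}$ be compact, and put $f_{\xi}(x):=a(x)e^{im\xi\cdot x}$. The following hold as $m=2M\to\infty$, uniformly in $\xi\in\Xi$.

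1. If $R<1$ on $\supp a\times\Xi$, then $\|P_{M}f_{\xi}\|=O(m^{-\infty})$.

2. If $R>1$ on $\supp a\times\Xi$, then $\|Q_{M}f_{\xi}\|=O(m^{-\infty})$.
\end{theorem}

The support of $a$ may meet $\partial\Omega$ in item 1. The undecided set $\{R=1\}$ has measure zero, because $R$ is homogeneous in $\xi$.

\begin{remark}
Take $a=1$ on $\Omega$. We see that the plane wave $e^{im\xi\cdot x}$ is approximated by $\SM$ with error $O(m^{-\infty})$ if $\rho|\xi|<1$. If $\rho|\xi|>1$, the error stays away from zero: pair the wave with $f_{\xi}$, where $a\ge0$ is supported near a maximum point of $\delta$, and use item 2. Thus the rule of \cite{GO} holds in every dimension, with the diameter of the largest inscribed ball in place of the length of the interval.
\end{remark}

We shall apply the theorem in operator form. If $b\in C_{c}^{\infty}(\R^{n})$ is supported in $\Xi$, then
\[
a\,b(D/m)u=(m/2\pi)^{n}\int b(\xi)\widehat{u}(m\xi)f_{\xi}\,d\xi,
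\]
and $m^{n}\int|b(\xi)\widehat{u}(m\xi)|d\xi\le Cm^{n/2}\|u\|$. So in cases 1 and 2 respectively,
\begin{equation}
\|P_{M}\,a\,b(D/m)\|=O(m^{-\infty}),\qquad\|Q_{M}\,a\,b(D/m)\|=O(m^{-\infty}).\label{op}
\end{equation}

We postpone the proof of Theorem \ref{Tres} to the Appendix, section \ref{Sapp}.

\section{Principal axes, widths and a sharp Jackson type theorem}

We begin with the principal axes of $K_{p}^{\ast}$ modulo $\SM$. This is a standard duality argument, and for $M=p$ it gives the value found in \cite{kounchev}.

\begin{proposition}
\label{Paxes}For $M\ge p$ and $N\ge0$ we have $d_{M,N}=\big(\lambda_{N+1}^{(2M,2p)}\big)^{-1/2}$.
\end{proposition}

\begin{proof}
Define $J:V_{M}\to L_{2}(\Omega)$ by $J\Delta^{M}\phi=\Delta^{M-p}\phi$ for $\phi\in H_{0}^{m}(\Omega)$. This operator is compact, with singular values $(\lambda_{k}^{(2M,2p)})^{-1/2}$. For $u\in H^{2p}(\Omega)$ we have $\langle u,\Delta^{M}\phi\rangle=\langle\Delta^{p}u,\Delta^{M-p}\phi\rangle$, that is, $P_{M}u=J^{\ast}\Delta^{p}u$.

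Convolution with a fundamental solution shows that $\Delta^{p}$ maps $K_{p}^{\ast}$ onto the unit ball of $L_{2}(\Omega)$. Hence $P_{M}K_{p}^{\ast}$ is an ellipsoid whose semiaxes are the singular values of $J$. Since $\dist(\SM+F_{N},u)=\dist(P_{M}F_{N},P_{M}u)$, the number $d_{M,N}$ is the Kolmogorov $N$-width of this ellipsoid. That width is its $(N+1)$-st semiaxis, cf. \cite{pinkus}, Chapter IV.
\end{proof}

Next we find the lengths of the axes. Put
\begin{align*}
W(\kappa)&:=(2\pi)^{-n}\operatorname{vol}\{(x,\xi):R(x,\xi)>1,\ |\xi|<\kappa\}\\
&\phantom{:}=\frac{1}{n(2\pi)^{n}}\int_{\Omega}\int_{\Sp^{n-1}}\big(\kappa^{n}-r(x,\omega)^{-n}\big)_{+}d\omega\,dx.
\end{align*}
The function $W$ is continuous, vanishes on $[0,1/\rho]$ and is strictly increasing on $[1/\rho,\infty)$. By monotone convergence, $W(\kappa)\sim c_{\Omega}\kappa^{n}$ at infinity. We denote its inverse by
\[
\kappa_{\Omega}:[0,\infty)\to[1/\rho,\infty).
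\]

\begin{theorem}
\label{Teig}Fix $t\ge1$. For integers $m\ge t$ of either parity and $k\ge1$,
\[
\lambda_{k}^{(m,t)}=(1+o(1))\Big[m\,\kappa_{\Omega}\Big(\frac{k}{m^{n}}\Big)\Big]^{2t}\qquad\text{as }m+k\to\infty.
\]
In particular, $\lambda_{k}^{(m,t)}\sim(m/\rho)^{2t}$ if $m\to\infty$ and $k=o(m^{n})$.
\end{theorem}

\begin{proof}
In steps 1--3 we let $m=2M\to\infty$.

1. \emph{Truncation.} Substitute $g=\Delta^{M}\phi$. The numbers $\mu_{k}:=m^{2t}/\lambda_{k}^{(m,t)}$ are then the eigenvalues of the form $\|\,|D/m|^{-t}g\|^{2}$ on $V_{M}$. By Lemma \ref{Lcrude} below,
\[
\|\,|D/m|^{-t-1}g\|=m^{t+1}|\phi|_{m-t-1}\le C\|g\|\qquad\text{for }m\ge2t+2.
\]
Let $0<\eps<1$. Choose $\beta\in C_{c}^{\infty}(\R^{n}\setminus\{0\})$ with $0\le\beta\le|\xi|^{-t}$, and $\beta=|\xi|^{-t}$ for $\eps\le|\xi|\le1/\eps$. Then
\[
0\le|\xi|^{-2t}-\beta^{2}\le\eps^{2}\big(1+|\xi|^{-2t-2}\big).
\]
The compact operator $A_{m}:=\beta(D/m)P_{M}\beta(D/m)$ has the same nonzero eigenvalues as $P_{M}\beta(D/m)^{2}P_{M}$. By the minimax principle its $k$-th eigenvalue satisfies
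\begin{equation}
|\mu_{k}-\mu_{k}(A_{m})|\le C\eps^{2},\label{trunc}
\end{equation}
with $C$ independent of $k$, $m$ and $\eps$.

2. \emph{The first eigenvalue.} Let $0<\kappa<1/\rho$. Split $\beta=\beta_{1}+\beta_{2}$ smoothly, with $\beta_{1}$ supported in $\{0<|\xi|<1/\rho\}$ and $0\le\beta_{2}\le\kappa^{-t}$. Since $R\le\rho|\xi|$, estimate (\ref{op}) with $a=1$ on $\Omega$ gives $\|P_{M}\beta_{1}(D/m)\|\to0$. Hence $\limsup\|A_{m}\|\le\kappa^{-2t}$. Letting $\kappa\to1/\rho$ and $\eps\to0$, we get from (\ref{trunc})
\begin{equation}
\liminf m^{-2t}\lambda_{1}^{(m,t)}\ge\rho^{-2t}.\label{edge}
\end{equation}

3. \emph{The counting function.} We use the usual coherent state argument. Fix $\psi\in C_{c}^{\infty}(\R^{n})$ with $\|\psi\|=1$, and for $z=(x,\xi)$ put
\[
e_{z}(y):=m^{n/4}\psi\big(\sqrt{m}(y-x)\big)e^{im\xi\cdot y}.
\]
By Plancherel's theorem every bounded operator $\Pi\ge0$ satisfies
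\begin{equation}
\tr\Pi=(m/2\pi)^{n}\int\langle\Pi e_{z},e_{z}\rangle\,dz.\label{trace}
\end{equation}
If $a,b$ are bounded, and continuous at $x$ and $\xi$ respectively, then $a\,b(D/m)e_{z}-a(x)b(\xi)e_{z}\to0$ in $L_{2}$. Take for $a,b$ cutoff functions around $x,\xi$ and apply (\ref{op}). We find that $P_{M}e_{z}\to0$ if $R(z)<1$. If $R(z)>1$, then $x\in\Omega$ and $P_{M}e_{z}-e_{z}\to0$. Thus for almost every $z$,
\[
\|A_{m}e_{z}-\gamma(z)e_{z}\|\to0,\qquad\gamma(z):=\beta(\xi)^{2}\,\mathbf{1}_{\{R>1\}}(z).
\]

Let $\kappa>0$ and $\eps<\min(1/\rho,1/\kappa)$. Then $\{\gamma>\kappa^{-2t}\}=\{R>1,\ |\xi|<\kappa\}$, and $\{\gamma=\kappa^{-2t}\}$ is a null set. Let $\Pi_{m}$ be the spectral projection of $A_{m}$ for $(\kappa^{-2t},\infty)$. By the spectral theorem, $\langle\Pi_{m}e_{z},e_{z}\rangle$ tends almost everywhere to the indicator of $\{\gamma>\kappa^{-2t}\}$.

To integrate this limit, take a ball $B\supset\Omega$. We have
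\[
\kappa^{-2t}\langle\Pi_{m}e_{z},e_{z}\rangle\le\langle A_{m}e_{z},e_{z}\rangle\le\|\mathbf{1}_{B}\,\beta(D/m)e_{z}\|^{2}.
\]
The right side tends almost everywhere to $\mathbf{1}_{B}(x)\beta(\xi)^{2}$. By (\ref{trace}) its integral equals $|B|\int\beta^{2}$ for every $m$, and this is the integral of the limit. The generalized dominated convergence theorem now gives $m^{-n}\tr\Pi_{m}\to W(\kappa)$. By (\ref{trunc}) and the continuity of $W$, letting $\eps\to0$ yields
\begin{equation}
m^{-n}\,\#\{k:\lambda_{k}^{(m,t)}<(m\kappa)^{2t}\}\to W(\kappa)\qquad\text{for every }\kappa>0.\label{count}
\end{equation}

4. \emph{Uniformity.} By item 1 of Proposition \ref{PBF}, relations (\ref{edge}) and (\ref{count}) extend to odd $m$. It suffices to prove the theorem along sequences with $k/m^{n}\to\theta\in[0,\infty]$. Write $\ell:=(\lambda_{k}^{(m,t)})^{1/(2t)}$.

If $\theta<\infty$, then $m\to\infty$, and (\ref{count}) gives $\limsup\ell/m\le\kappa_{\Omega}(\theta)$. The matching lower bound comes from (\ref{count}) if $\theta>0$, and from (\ref{edge}) if $\theta=0$.

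If $\theta=\infty$, we must show that $\ell\sim(k/c_{\Omega})^{1/n}$. The lower bound follows from Proposition \ref{PBF} and (\ref{weyl}). For the upper bound fix $\theta'>0$ and put $m':=\lceil(k/\theta')^{1/n}\rceil$. Eventually $m'\ge m$, so $\lambda_{k}^{(m,t)}\le\lambda_{k}^{(m',t)}$. The case already treated gives
\[
\limsup\ell/k^{1/n}\le\kappa_{\Omega}(\theta')/(\theta')^{1/n},
\]
and the right side tends to $c_{\Omega}^{-1/n}$ as $\theta'\to\infty$.
\end{proof}

We can now give the asymptotics of the widths.

\begin{theorem}
\label{Twidth}Let $\Omega\subset\R^{n}$ be a nonempty bounded open set, and fix $p\ge1$.

1. For $M\ge p$ and $N\ge0$,
\[
d_{M,N}=(1+o(1))\Big[2M\,\kappa_{\Omega}\Big(\frac{N}{(2M)^{n}}\Big)\Big]^{-2p}\qquad\text{as }M+N\to\infty.
\]

2. The best constant in the \textbf{Jackson type} inequality
\[
\dist(\SM,u)\le C_{M}\|\Delta^{p}u\|,\qquad u\in H^{2p}(\Omega),
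\]
satisfies $C_{M}\sim(\rho/2M)^{2p}$ as $M\to\infty$.

3. As $M\to\infty$, we have $d_{M,N}\sim d_{M,0}$ if and only if $N=o(M^{n})$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{Paxes} and Theorem \ref{Teig} with $t=2p$ and $k=N+1$. We may replace $N+1$ by $N$, because $\kappa_{\Omega}$ is continuous and positive, and $\kappa_{\Omega}(\theta)\sim(\theta/c_{\Omega})^{1/n}$ at infinity. This is item 1. Item 2 is the case $N=0$. Item 3 holds because $\kappa_{\Omega}$ is continuous and strictly increasing.
\end{proof}

\begin{remark}
For the unit ball an elementary maximization gives
\[
r(x,\omega)=\sqrt{1-(x\cdot\omega)^{2}}-|x-(x\cdot\omega)\omega|.
\]
For other domains, even item 2 cannot in general be obtained by comparison with an enclosing ball or slab. The narrowest strip containing an equilateral triangle has half-width $3\rho/2$, and for thin annuli the corresponding ratio is unbounded.
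\end{remark}

The following rough estimate was used above and is needed again in the Appendix.

\begin{lemma}
\label{Lcrude}For $j\ge1$ and $\phi\in H_{0}^{j+1}(\Omega)$ we have $|\phi|_{j}\le j^{-1}\operatorname{diam}(\Omega)\,|\phi|_{j+1}$.
\end{lemma}

\begin{proof}
We may assume that $\operatorname{diam}\Omega=1$, $\Omega\subset\mathbb{B}$ and $\phi\in C_{c}^{\infty}(\Omega)$. A derivative $v=\partial_{i_{1}}\cdots\partial_{i_{j}}\phi$ is orthogonal to all polynomials of degree less than $j$. By (\ref{zernike}),
\[
j(j+n)\|v\|^{2}\le\langle Lv,v\rangle\le\|\nabla v\|^{2}.
\]
Summing over $i_{1},\dots,i_{j}$ gives the claim.
\end{proof}

\section{Appendix on the approximation of waves\label{Sapp}}

By compactness and a partition of unity, Theorem \ref{Tres} is a local statement. We fix $x_{0}\in\R^{n}$ and $\xi_{0}=\sigma_{0}\omega_{0}$, with $\sigma_{0}>0$ and $|\omega_{0}|=1$. It suffices to treat $a$ supported near $x_{0}$, and $\xi$ near $\xi_{0}$. Both parts use Lemma \ref{Lphase}, a standard non-stationary phase estimate which is proved at the end.

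\subsection{Proof of Theorem \ref{Tres}, item 1}

We work on the cylinder $\Sp^{n-1}\times\R$ with the measure $d\omega\,ds$. Its point $(\omega,s)$ represents the hyperplane $\omega\cdot y=s$. Put $s_{0}:=\omega_{0}\cdot x_{0}$. Two points $y_{-}\ne y_{+}$ define the \textbf{wedge} of hyperplanes which separate them,
\[
\Gamma(y_{-},y_{+}):=\{(\omega,s):\omega\cdot y_{-}<s<\omega\cdot y_{+}\}.
\]
We call the pair \textbf{admissible} if $y_{\pm}\in E$, $\omega_{0}\cdot y_{-}<\omega_{0}\cdot y_{+}$, and for some $\alpha\in[0,1]$
\begin{equation}
\begin{gathered}
\omega_{0}\cdot\big(\alpha y_{+}+(1-\alpha)y_{-}\big)=s_{0},\\
\alpha|y_{+}-x_{0}|^{2}+(1-\alpha)|y_{-}-x_{0}|^{2}<\sigma_{0}^{-2}.
\end{gathered}\label{adm}
\end{equation}

\begin{proof}
Assume that $R(x_{0},\xi_{0})<1$. Let $m\ge2n$ and put $k:=m-n$.

\medskip\textbf{(1)} \emph{There are one or two admissible pairs whose wedges are disjoint and cover a neighbourhood of $(\omega_{0},s_{0})$ up to a null set.}

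Take $x_{0}$ as the origin. By assumption $\delta(\tau\omega_{0})^{2}-\tau^{2}<\sigma_{0}^{-2}$ for all $\tau$. So for every $\tau\in\R$ there is $y\in E$ with
\begin{equation}
|y|^{2}-2\tau\,\omega_{0}\cdot y<\sigma_{0}^{-2}.\label{pencil}
\end{equation}

Suppose first that some $y_{0}\in E$ satisfies $\omega_{0}\cdot y_{0}=0$ and $|y_{0}|<1/\sigma_{0}$. For large $H$ the points $y_{0}\pm H\omega_{0}$ lie in $E$. The pairs $(y_{0}-H\omega_{0},y_{0})$ and $(y_{0},y_{0}+H\omega_{0})$ are admissible, with $\alpha=1$ and $\alpha=0$ respectively. Their wedges are disjoint, and near $(\omega_{0},0)$ they omit only the hypersurface $s=\omega\cdot y_{0}$.

Suppose now that there is no such $y_{0}$. Let $I_{\pm}$ be the set of $\tau$ for which (\ref{pencil}) has a solution $y\in E$ with $\pm\omega_{0}\cdot y>0$. These two sets are open and cover $\R$. Both are nonempty, since $E$ has points on both sides of the hyperplane $\omega_{0}\cdot y=0$. Hence they have a common point $\tau$, with corresponding solutions $y_{\pm}$. Choose $\alpha\in(0,1)$ satisfying the equality in (\ref{adm}). Averaging (\ref{pencil}) with the weights $\alpha$ and $1-\alpha$ gives the inequality in (\ref{adm}). The open wedge $\Gamma(y_{-},y_{+})$ contains $(\omega_{0},0)$.

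\medskip\textbf{(2)} \emph{An orthogonality relation.} Let $\phi\in C_{c}^{\infty}(\Omega)$ and $g:=(-\Delta)^{M}\phi$. We use the classical decomposition into plane waves, cf. \cite{john}. Put
\[
U(\omega,s):=(2\pi)^{-n}\int_{\R}\widehat{\phi}(\sigma\omega)|\sigma|^{n-1}e^{i\sigma s}d\sigma,\qquad G:=\partial_{s}^{k+1}U.
\]
Fourier inversion gives $\phi(y)=\int_{\Sigma}U(\omega,\omega\cdot y)d\omega$ for every hemisphere $\Sigma$. So for every homogeneous polynomial $Y$ of degree $j$,
\begin{equation}
\int_{\Sigma}Y(\omega)\,(\partial_{s}^{j}U)(\omega,\omega\cdot y)\,d\omega=Y(\partial)\phi(y)=0\qquad\text{for }y\in E.\label{jet}
\end{equation}

We claim that for distinct $y_{\pm}\in E$, and every homogeneous polynomial $q$ of degree $k$ in the $n+1$ variables $(\omega,s)$,
\begin{equation}
\int_{\Gamma(y_{-},y_{+})}G\,q\;d\omega\,ds=0.\label{orth}
\end{equation}
Let $\Sigma=\{\omega:\omega\cdot(y_{+}-y_{-})>0\}$. After $k+1$ integrations by parts in $s$, the integral becomes
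\[
\sum_{j=0}^{k}(-1)^{j}\bigg[\int_{\Sigma}(\partial_{s}^{j}q)(\omega,\omega\cdot y)\,(\partial_{s}^{k-j}U)(\omega,\omega\cdot y)\,d\omega\bigg]_{y=y_{-}}^{y=y_{+}}.
\]
For fixed $y$, the polynomial $(\partial_{s}^{j}q)(\omega,\omega\cdot y)$ is homogeneous of degree $k-j$ in $\omega$. So every term vanishes by (\ref{jet}).

We record two more properties of $G$. Since $k+n=m$, its Fourier transform in $s$ satisfies
\begin{equation}
\int_{\R}G(\omega,s)e^{-i\sigma s}ds=(2\pi)^{1-n}\,i^{k+1}\,\widehat{g}(\sigma\omega)\qquad\text{for }\sigma>0.\label{slice}
\end{equation}
By Plancherel's theorem and Lemma \ref{Lcrude},
\begin{equation}
\|G\|^{2}=c_{n}\int|\xi|^{2m-n+1}|\widehat{\phi}|^{2}d\xi\le C\big(|\phi|_{m}^{2}+|\phi|_{m-n}^{2}\big)\le C'\|g\|^{2},\label{Gnorm}
\end{equation}
with constants independent of $m$ and $\phi$.

\medskip\textbf{(3)} \emph{Let $\Gamma$ be the wedge of an admissible pair. There are neighbourhoods $\mathcal{O}$ of $(\omega_{0},s_{0})$, $X$ of $x_{0}$ and $I$ of $\sigma_{0}$ such that, for each $\chi\in C_{c}^{\infty}(\mathcal{O})$,}
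\begin{equation}
\inf_{q}\big\|\chi\,e^{im\sigma(\omega\cdot x-s)}-q\big\|_{L_{2}(\Gamma)}=O(m^{-\infty})\label{approx}
\end{equation}
\emph{uniformly in $x\in X$ and $\sigma\in I$. Here $q$ runs over the homogeneous polynomials of degree $k$ in $(\omega,s)$.}

A rigid motion of $\R^{n}$ acts linearly on $(\omega,s)$ and preserves $d\omega\,ds$. So we may assume that $y_{\pm}=\pm he_{1}$ with $h>0$. Write $\omega=(\omega_{1},\omega')$, so that $\Gamma=\{|s|<h\omega_{1}\}$.

We unfold the wedge onto a sphere, in the spirit of the substitution $x=\cos\theta$. For $\zeta=(u,v,\omega')\in\Sp^{n}$ put
\[
w:=\sqrt{u^{2}+v^{2}},\qquad\Psi(\zeta):=\big((w,\omega'),\,hu\big)\in\Sp^{n-1}\times\R.
\]
The map $\Psi$ is continuous, even in $v$, and smooth where $w>0$. It takes the hemisphere $v>0$ bijectively onto $\Gamma$. There $d\omega=d\omega'/w$ and $d\zeta=du\,d\omega'/v$, so
\begin{equation}
d\omega\,ds=h\,\frac{v}{w}\,d\zeta\le h\,d\zeta.\label{jac}
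\end{equation}

The phase $\omega\cdot x-s$ pulls back to $\Phi_{x}=x_{1}w+x'\cdot\omega'-hu$. Its gradient in $\R^{n+1}$ satisfies
\[
|\nabla\Phi_{x}|^{2}=|x|^{2}-2hx_{1}\frac{u}{w}+h^{2}.
\]
The fibre $\Psi^{-1}(\omega_{0},s_{0})$ consists of one or two points. At these points $w=\omega_{0}\cdot e_{1}>0$ and $u/w=2\alpha-1$. Therefore, on the fibre,
\[
|\nabla\Phi_{x_{0}}|^{2}=\alpha|x_{0}-y_{+}|^{2}+(1-\alpha)|x_{0}-y_{-}|^{2}<\sigma_{0}^{-2}.
\]
By compactness we can choose $\mathcal{O},X,I$ and $\eps>0$ so that $w\ge\eps$ and $\sigma|\nabla\Phi_{x}|\le1-\eps$ on $\Psi^{-1}(\mathcal{O})$, for all $x\in X$ and $\sigma\in I$. The gradient along the sphere obeys the same bound.

Put $f:=(\chi\circ\Psi)e^{im\sigma\Phi_{x}}$. Let $T_{j}$ be the projection onto the spherical harmonics on $\Sp^{n}$ of degree at most $j$. Apply Lemma \ref{Lphase} to $-\Delta_{\Sp^{n}}$ with the eigenvalues $j(j+n-1)$, $j\ge k=m-n$, and sum over $j$. We obtain
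\[
\|f-T_{k}f\|+\|f/w-T_{k-1}(f/w)\|=O(m^{-\infty}).
\]

It remains to make the approximants homogeneous. Let $\Theta_{j}f(\zeta):=\frac12\big(f(\zeta)+(-1)^{j}f(-\zeta)\big)$. Since $w(-\zeta)=w(\zeta)$, we have $f=\Theta_{k}f+w\,\Theta_{k-1}(f/w)$. Hence
\[
\|f-q_{0}-wq_{1}\|=O(m^{-\infty}),\quad\text{where }q_{0}:=\Theta_{k}T_{k}f,\ \ q_{1}:=\Theta_{k-1}T_{k-1}(f/w).
\]
The function $q_{0}$ is a sum of spherical harmonics of degrees $k,k-2,\dots$, so it is the restriction of a homogeneous polynomial of degree $k$. Likewise $q_{1}$ is the restriction of a homogeneous polynomial of degree $k-1$. Both polynomials are even in $v$, because $f$ and $w$ are. The substitution
\[
u=s/h,\qquad v^{2}=\omega_{1}^{2}-s^{2}/h^{2},\qquad w=\omega_{1}
\]
therefore turns $q_{0}+wq_{1}$ into a homogeneous polynomial of degree $k$ in $(\omega,s)$. Together with (\ref{jac}) this proves (\ref{approx}).

\medskip\textbf{(4)} \emph{Conclusion.} Take $\mathcal{O},X,I$ which serve for all the pairs of step (1), with $\mathcal{O}$ covered by their wedges up to a null set. Fix $\chi\in C_{c}^{\infty}(\mathcal{O})$ equal to $1$ near $(\omega_{0},s_{0})$. Using (\ref{orth}), (\ref{Gnorm}) and (\ref{approx}) on each wedge, we get
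\begin{equation}
\Big|\int G\,\chi\,e^{im\sigma(\omega\cdot x-s)}d\omega\,ds\Big|\le O(m^{-\infty})\|g\|,\qquad x\in X,\ \sigma\in I.\label{small}
\end{equation}

Let $b\in C_{c}^{\infty}(\R^{n}\setminus\{0\})$ be real and equal to $1$ near $\xi_{0}$. By (\ref{slice}) and Fourier inversion in polar coordinates,
\begin{gather*}
b(D/m)g(x)=\frac{m^{n}}{2\pi\, i^{k+1}}\int G\,\mathcal{K}_{x}\,d\omega\,ds,\\
\mathcal{K}_{x}(\omega,s):=\int_{0}^{\infty}b(\sigma\omega)\sigma^{n-1}e^{im\sigma(\omega\cdot x-s)}d\sigma.
\end{gather*}
Integration by parts gives $|\mathcal{K}_{x}|\le C_{\nu}(1+m|\omega\cdot x-s|)^{-\nu}$ for every $\nu$.

Choose $\supp b$, $X$ and $\eta>0$ so small that, whenever $\sigma\omega\in\supp b$ and $x\in X$, we have $\sigma\in I$, and $\chi(\omega,s)=1$ for $|\omega\cdot x-s|\le\eta$. Then $\|(1-\chi)\mathcal{K}_{x}\|=O(m^{-\infty})$, and the contribution of $\chi\mathcal{K}_{x}$ is controlled by (\ref{small}). Hence
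\[
\sup_{x\in X}|b(D/m)g(x)|\le O(m^{-\infty})\|g\|.
\]

Finally, let $a\in C_{c}^{\infty}(X)$, and let $\xi$ lie in a compact neighbourhood of $\xi_{0}$ interior to $\{b=1\}$. Since $\widehat{a}$ decays rapidly, $\|f_{\xi}-b(D/m)f_{\xi}\|=O(m^{-\infty})$. Therefore
\[
|\langle g,f_{\xi}\rangle|\le|\langle b(D/m)g,f_{\xi}\rangle|+O(m^{-\infty})\|g\|\le O(m^{-\infty})\|g\|.
\]
The constants do not depend on $g$, and such $g$ are dense in $V_{M}$. Thus $\|P_{M}f_{\xi}\|=O(m^{-\infty})$.
\end{proof}

\subsection{Proof of Theorem \ref{Tres}, item 2}

\begin{proof}
Assume that $R(x_{0},\xi_{0})>1$. Then there is a point $c=x_{0}+\tau\omega_{0}$ with $(\delta(c)^{2}-\tau^{2})\sigma_{0}^{2}>1$. After a translation and a dilation, the ball with centre $c$ and radius $\delta(c)$ becomes $\mathbb{B}\subset\Omega$. Now $x_{0}\in\mathbb{B}$ is a multiple of $\xi_{0}$, and
\[
\Lambda^{0}(x_{0},\xi_{0})=0,\qquad L^{0}(x_{0},\xi_{0})=(1-|x_{0}|^{2})|\xi_{0}|^{2}>1.
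\]
Choose $\eps>0$ and neighbourhoods $X\Subset\mathbb{B}$ of $x_{0}$ and $\Xi_{0}$ of $\xi_{0}$ such that $\Lambda^{0}<\eps^{2}/4$ and $L^{0}>(1+3\eps)^{2}$ on $X\times\Xi_{0}$. Let $a\in C_{c}^{\infty}(X)$ and $\xi\in\Xi_{0}$.

Apply Lemma \ref{Lphase} to $\Lambda$ and sum over its eigenvalues (\ref{zernike}). This shows that the projection of $f_{\xi}$ onto the sum of the $Z_{j,l}$ with $l\ge\eps m$ is $O(m^{-\infty})$. The same lemma for $L$ gives this bound for the sum of the $Z_{j,l}$ with $l+2j\le(1+\eps)m$. Every $Z_{j,l}$ with $j<M$ belongs to at least one of these two families.

The restriction of any $u\in\SM$ to $\mathbb{B}$ lies in the sum of the $Z_{j,l}$ with $j<M$. Hence $|\langle u,f_{\xi}\rangle|\le O(m^{-\infty})\|u\|$, which is the assertion.
\end{proof}

We close with the estimate used in both proofs. It is a form of the elliptic estimate of semiclassical analysis, cf. \cite{zworski}.

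\begin{lemma}
\label{Lphase}Let $A$ be a formally self-adjoint differential operator of second order with smooth coefficients on $\mathbb{B}$ or on $\Sp^{n}$, with principal symbol $A^{0}$. Let $a$ be smooth with compact support, and let $\Phi$ be real and smooth near $\supp a$. Suppose that $\lambda\ge0$, $m\ge1$, $\eps>0$ and
\[
|m^{2}A^{0}(x,d\Phi)-\lambda|\ge\eps(\lambda+m^{2})\qquad\text{on }\supp a.
\]
Let $\Pi$ be the orthogonal projection onto a closed subspace of $L_{2}$ consisting of distributional solutions of $Au=\lambda u$. Then for every $\nu$,
\[
\|\Pi(ae^{im\Phi})\|\le C_{\nu}(\lambda+m^{2})^{-\nu}.
\]
The constant depends only on $\nu$, $\eps$, and bounds on $\supp a$ for finitely many derivatives of $a$, $\Phi$ and the coefficients of $A$.
\end{lemma}

\begin{proof}
Put $\vartheta:=m^{2}A^{0}(x,d\Phi)-\lambda$. There is a first order operator $A'$, independent of $m$ and $\lambda$, such that
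\[
(A-\lambda)(be^{im\Phi})=e^{im\Phi}(\vartheta b+mA'b+Ab).
\]
Define $a_{0}:=a$ and $a_{j+1}:=-(mA'+A)(a_{j}/\vartheta)$. These functions are supported in $\supp a$, and
\[
(a_{j}-a_{j+1})e^{im\Phi}=(A-\lambda)\big(e^{im\Phi}a_{j}/\vartheta\big).
\]
The right side is annihilated by $\Pi$, so $\|\Pi(ae^{im\Phi})\|\le\|a_{j}\|$ for all $j$. On $\supp a$, the function $1/\vartheta$ and each of its derivatives are $O((\lambda+m^{2})^{-1})$. By induction, $a_{j}$ and each of its derivatives are $O((\lambda+m^{2})^{-j/2})$. It remains to take $j\ge2\nu$.
\end{proof}

\end{document}
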